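# Contraction is enough: forecasting many competing time series from a short history

Claude

*Autonomous unpublished manuscript*

## Abstract

Sales forecasting often involves many competing products and a short history. The interactions are then usually assumed to be sparse or of known form. We show that the contraction condition which makes such a model stable can replace these assumptions.

Consider a homogeneous Markov chain of $d$ conditionally independent Poisson counts, with total intensity at most $dR$, whose unknown intensity map is $\rho$-Lipschitz in $\ell^1$. Fix $R\ge1$ and $0<\rho<1$, observe $n$ dates, and put $N=n/\log(2d)$. For large $d$ and $16\log(2d)\le n\le e^{cd}$, the minimax absolute error in forecasting the intensities, per product and per date, lies between $c/\log N$ and $C\log\log N/\log N$. Thus order $\log d$ dates give any fixed accuracy, although our forecaster is not computationally efficient.

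The condition is sharp. At least order $d$ dates are needed when $\rho=1$, and exponentially many for every $\rho>1$. At $\rho=1$ a logarithmic history suffices again, with a polynomial-time additive autoregression, if every intensity is at most $R$ and $R$ is much larger than $\log^2d$.

## 1 Introduction

A retailer may have to forecast the sales of a thousand similar products from three years of weekly data. These products cannibalize one another, and the possible interactions far outnumber the observed dates.

Garnier [Gar20] deals with this by prescribing the form of the competition. Sales are Poisson, and market shares are normalized values of one competitiveness function shared by all products. To control dependence over time, he also assumes that the chain contracts in $\ell^1$.

In this paper we keep the contraction and remove the prescribed form. The expected sales of each product may be a different function of the past sales of all $d$ products. We assume conditionally independent Poisson sales with total intensity at most $dR$. We then ask how many dates are needed, in the worst case, for a small fixed error relative to $dR$.

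| Lipschitz constant | Further assumption | Number of dates |
|---|---|---|
| $0<\rho<1$ | $R$ fixed | of order $\log d$ (Theorems 1 and 2) |
| $\rho=1$ | none | more than $d/4$ (Theorem 3) |
| $\rho>1$ | none | more than $e^{c(\rho)d}$ (Theorem 3) |
| $\rho\le1$ | every intensity at most $R$, and $R\gg\log^2d$ | $O(\log d)$ (Theorem 4) |

Theorem 1 allows an arbitrary initial state, finitely many known seasons, and bounded covariates that belong to the contracting state. Theorem 4 needs no mixing, but it allows neither seasons nor covariates.

Section 2 describes the model. Section 3 proves the upper bound under contraction, and Section 4 proves the lower bounds. Section 5 treats the boundary $\rho=1$ by a different method.

### Previous Work

Garnier states an excess risk bound of order $n^{-1/2}$, with a constant that grows with $d$ and no complexity term. His proof applies a deviation bound for a fixed function to the empirical minimizer, so the size of the class is left uncontrolled. This led us to ask whether contraction itself controls that size. We do not use his theorem.

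The guarantees we know for $n\ll d$ rest on structure. Examples are sparse linear or generalized linear dynamics [KC15, HRW16], sparse additive dynamics [ZR18] and single-index dynamics [GR21]. Other work assumes a known network [AF22]. Contractive link functions are estimated without a parametric form in [WN22], for a single count series. General single-trajectory bounds [ZSM22, WT26] depend on the metric entropy of the class of transition maps, and for Lipschitz classes they require $n$ exponential in $d$. To our knowledge, no logarithmic bound was known under contraction alone.

The closest mathematical antecedents concern product measures. Friedgut [Fri98] showed that a Boolean function of small total influence is close to a function of few coordinates. Austin [Aus16] and Benjamini, Ellis, Friedgut, Keller and Sen [BEF+16] proved the same for most components of an $\ell^1$-Lipschitz map under the uniform measure. We borrow their idea of averaging the Lipschitz condition to bound influences. Our quantitative tool is the Fourier entropy bound of Kelman, Kindler, Lifshitz, Minzer and Safra [KKL+20].

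These results do not apply directly to a transition map. Its input has dependent coordinates, and the law of that input is itself produced by the unknown map. We instead compress the pair formed by the state and the next intensity, as a function of the unobserved noise.

For $\rho=1$, bounded orbits of deterministic $\ell^1$-nonexpansive maps are known to be asymptotically periodic [AK87]. Dogariu, Brahmbhatt and Hazan [DBH25] predict partially observed nonexpansive systems, at a rate governed by a condition number of the system. Theorem 4 assumes full observation and is uniform over its class.

**Notation.** Throughout, $\|\cdot\|$ is the $\ell^1$ norm, and Lipschitz constants refer to it. The Wasserstein distance of order one between laws on $\mathbb R$ is $\mathcal W$. Positive constants $c,C$ may change from line to line.

## 2 Model

### 2.1 Observations

At date $t$ we observe sales $X_t\in\mathbb N^d$ and covariates $\theta_t\in[0,R]^{pd}$, such as the prices announced for the next period. Here $R\ge1$, and $p=0$ is allowed. Write
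$$Z_t=(X_t,\theta_t),\qquad D=(1+p)d,\qquad \mathcal F_t=\sigma(Z_0,\dots,Z_t).$$
The initial state $Z_0$ is deterministic and arbitrary. Each date has a known season $s_t\in\{1,\dots,m\}$. This sequence is deterministic and need not be periodic.

### 2.2 Modeling dispersion

We use transition kernels of product form, $K(z)=\bigotimes_{i=1}^DK_i(z)$. For $i\le d$, the law $K_i(z)$ is Poisson with mean $\Lambda_i(z)$. For $i>d$, it is any law on $[0,R]$. Only the total intensity is bounded:
$$\|\Lambda(z)\|\le dR\quad\text{for all }z.\tag{1}$$
In particular, one product may take the whole market.

### 2.3 Modeling competition

The only restriction on the interactions is
$$\sum_{i=1}^D\mathcal W\big(K_i(z),K_i(z')\big)\le\rho\|z-z'\|\quad\text{for all }z,z'.\tag{2}$$
We call a kernel of the above form *admissible* if it satisfies (1) and (2).

Two Poisson laws are at a distance equal to the difference of their means. Hence $\Lambda$ is $\rho$-Lipschitz, and for $p=0$ this is all that (2) says.

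### 2.4 Summary

A model consists of $Z_0$ and unknown admissible kernels $K^1,\dots,K^m$. Given $\mathcal F_{t-1}$, the state $Z_t$ has law $K^{s_t}(Z_{t-1})$. The expected sales are $\lambda_t=\Lambda^{s_t}(Z_{t-1})$.

A forecaster knows $n,d,p,m,R,\rho$ and the seasons, and outputs $\mathcal F_{t-1}$-measurable vectors $\hat\lambda_t$. Its risk is
$$\mathcal R_n=\frac1{ndR}\sum_{t=1}^n\mathbb E\|\hat\lambda_t-\lambda_t\|.$$
The zero forecast has risk at most one.

Garnier's model, under his contraction condition, is a special case when its covariates are constant in time and its market size takes finitely many values. The season is then the pair of consecutive market sizes. Time-varying covariates are covered when they obey (2) as part of the state.

## 3 Estimation Risk Bounds under Contraction

In this section $\rho<1$, and $k\ge2$ is an integer that sets the accuracy. Constants depend only on $\rho,p,m$.

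### 3.1 Contraction condition

Let $Q_i(z,\cdot)$ be the quantile function of $K_i(z)$, and put $F(z,u)=(Q_i(z,u_i))_{i\le D}$. If $U$ is uniform on $[0,1]^D$, then $F(z,U)$ has law $K(z)$. The quantile coupling attains $\mathcal W$, so
$$\mathbb E\|F(z,U)-F(z',U)\|\le\rho\|z-z'\|.\tag{3}$$
Consequently, if $h$ is 1-Lipschitz, then $z\mapsto\mathbb E[h(Z_{t+l})\mid Z_t=z]$ is $\rho^l$-Lipschitz.

The next lemma uses the martingale method of [DF15, ADF19]. Conditional independence makes the variance proxy linear in $D$.

**Lemma 1.** *Let $T$ be a finite set of positive dates. Suppose that each of $Y_1,\dots,Y_G$ has one of the forms*
$$\sum_{t\in T}\big(h(Z_t)-\mathbb Eh(Z_t)\big),\qquad\sum_{t\in T}\langle\xi_t,X_t-\lambda_t\rangle,$$
*where $h$ is 1-Lipschitz and $\xi_t\in[-1,1]^d$ is $\mathcal F_{t-1}$-measurable. If $|T|D\ge k^2\log(2G)$, then*
$$\mathbb E\max_j|Y_j|\le\frac{3|T|DR}{(1-\rho)k}.$$

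*Proof.* A variable of the first form is the sum over $u\ge1$ of the martingale differences $\psi_u(Z_u)-\mathbb E[\psi_u(Z_u)\mid\mathcal F_{u-1}]$, where
$$\psi_u(z)=\sum_{t\in T,\ t\ge u}\mathbb E[h(Z_t)\mid Z_u=z].$$
The Lipschitz constant of $\psi_u$ is at most $c_u=\sum_{t\in T,\,t\ge u}\rho^{t-u}$. We have $c_u\le1/(1-\rho)$ and $\sum_uc_u\le|T|/(1-\rho)$. Applying Lemma 5(i) of the Appendix conditionally at each date gives
$$\log\mathbb Ee^{aY_j}\le\frac{2a^2|T|DR^2}{(1-\rho)^2}\qquad\text{for }|a|\le1-\rho.$$
For the second form, the same bound follows directly from Lemma 5(i). Therefore
$$\mathbb E\max_j|Y_j|\le\frac{\log(2G)}a+\frac{2a|T|DR^2}{(1-\rho)^2}\qquad\text{for }0<a\le1-\rho.$$
Take $a=(1-\rho)/(kR)$. ∎

### 3.2 A finite set of candidate maps

Give $\{0,1\}^M$ the uniform measure. For a scalar or vector function $f$, define its total influence by
$$I(f)=\sum_{e=1}^M\mathbb E\|f-f^e\|,$$
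where $f^e$ is $f$ evaluated with bit $e$ flipped.

We use three published facts about a function $g:\{0,1\}^M\to\{0,1\}$ with mean $\mu$ and Fourier–Walsh coefficients $\hat g(S)$:
$$I(g)=4\sum_S|S|\,\hat g(S)^2,\qquad I(g)\ge2\mu\log_2\frac1\mu,\tag{4}$$
$$\sum_{0<|S|\le k}\hat g(S)^2\log\frac1{\hat g(S)^2}\le C_0\log(k+1)\,I(g).\tag{5}$$
The formula and the edge-isoperimetric inequality in (4) are in [O'D14, Chapter 2]. Inequality (5), with $C_0$ universal, follows from [KKL+20, Theorem 1.3] and the formula in (4).

**Lemma 2.** *There is a universal $C$ with the following property. For all $M,q\ge1$, the set of functions $f:\{0,1\}^M\to[0,\infty)^q$ with $\mathbb E\|f\|\le q$ and $I(f)\le q$ is covered, for the distance $\mathbb E\|f-f'\|$, by at most*
$$\exp\big(k^{Ck}q\log(M+1)\big)$$
*balls of radius $Cq/k$.*

*Proof.* We first approximate a Boolean function $g$. Keep its constant coefficient and the coefficients with $0<|S|\le k$ and $\hat g(S)^2\ge k^{-k}$. By Parseval's identity, at most $2k^k$ coefficients are kept. By (4) and (5), the squares of the others sum to at most
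$$\frac{I(g)}{4k}+\frac{C_0\log(k+1)\,I(g)}{k\log k}\le\frac{CI(g)}k.$$
Round the kept coefficients to multiples of $k^{-2k}$, and call the resulting polynomial $P$. The function $\tilde g=\mathbf 1\{P\ge1/2\}$ satisfies
$$\mathbb E|g-\tilde g|\le4\,\mathbb E(g-P)^2\le\frac{CI(g)}k+8k^{-3k}.\tag{6}$$
It belongs to a set $\mathcal H$, independent of $g$, with
$$|\mathcal H|\le\big(3k^{2k}(M+1)^k\big)^{2k^k}.$$

Now let $f$ be as in the statement. For $v\in(0,1)$ and integers $l\ge0$, put $g_{i,l}=\mathbf 1\{f_i>(l+v)/k\}$. Then $|f_i-k^{-1}\sum_lg_{i,l}|\le1/k$. The quantity
$$\frac1k\sum_{i,l}\big(\mathbb Eg_{i,l}+I(g_{i,l})\big)$$
has average $\mathbb E\|f\|+I(f)$ over $v$. Fix a value of $v$ for which it is at most $2q$.

If $\mathbb Eg_{i,l}\le2^{-k}$, replace $g_{i,l}$ by zero. By (4), the error is at most $I(g_{i,l})/(2k)$. At most $\nu=2^{k+1}kq$ pairs $(i,l)$ remain, and for these we use (6). The total error on $f$ is at most
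$$\frac qk+\frac1k\Big(\frac Ck\sum_{i,l}I(g_{i,l})+8\nu k^{-3k}\Big)\le\frac{Cq}k.$$

The approximation is specified by the number of remaining pairs for each $i$, together with an element of $\mathcal H$ for each such pair. There are at most $2^{\nu+q}|\mathcal H|^\nu$ possibilities, which gives the stated bound. ∎

Set $L=\lceil(\log k)/(1-\rho)\rceil$, so that $\rho^L\le1/k$. Consider any list of $L+1$ admissible kernels. Let $F_1,\dots,F_L$ be the quantile maps of the first $L$, and let $\Lambda$ be the intensity map of the last. With independent uniform vectors $U_1,\dots,U_L$, define
$$\tilde Z_0=0,\qquad\tilde Z_l=F_l(\tilde Z_{l-1},U_l),\qquad r(g)=\mathbb E\|g(\tilde Z_L)-\Lambda(\tilde Z_L)\|.\tag{7}$$

The following lemma is the main step. One small set of maps serves every list, although the law of $\tilde Z_L$ changes with the list.

**Lemma 3.** *There is a set $\mathcal G$ of 1-Lipschitz maps from the state space to $[0,\infty)^d$, depending only on $d,p,R,\rho,k$, such that*
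$$\log|\mathcal G|\le k^{Ck}d\log(2d)$$
*and, for every list of $L+1$ admissible kernels, $\min_{g\in\mathcal G}r(g)\le CdR/k$.*

*Proof.* Regard the pair
$$\Phi=\big(\tilde Z_L,\Lambda(\tilde Z_L)\big)\in[0,\infty)^{D+d}$$
as a function of the binary digits of the variables $U_{l,i}$. These are independent fair bits, and we use the same bits for all lists. By (1), $\mathbb E\|\Phi\|\le(D+d)R$.

Flip the $b$-th digit of $U_{l,i}$. At time $l$, only coordinate $i$ changes. By Lemma 5(ii), its expected changes, summed over $i$, are at most $8DR\,2^{-b/2}$. The later noise is independent of both versions of $\tilde Z_l$. So (3) and the Lipschitz property of $\Lambda$ give
$$\sum_{l,i}\mathbb E\|\Phi-\Phi^{(l,i,b)}\|\le\sum_{l=1}^L2\rho^{L-l}\cdot8DR\,2^{-b/2}\le\frac{16DR}{1-\rho}\,2^{-b/2}.$$
Put $A=40R/(1-\rho)$. The sum of these bounds over all $b\ge1$ is at most $AD$. Their sum over $b>2k$ is at most $AD2^{-k}$.

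Let $\bar\Phi$ be the conditional expectation of $\Phi$ given the $M=2kLD$ digits with $b\le2k$. Average out the other digits one at a time. Each averaging is an $L^1$ contraction, and the averages converge to $\bar\Phi$ in $L^1$. Hence
$$\mathbb E\|\Phi-\bar\Phi\|\le AD2^{-k},\qquad I(\bar\Phi)\le AD.$$
Lemma 2 applies to $\bar\Phi/A$ with $q=D+d$. Thus the functions $\Phi$ of all lists are covered by $\exp(k^{Ck}d\log(2d))$ balls of radius $CdR/k$.

For each ball that contains some $\Phi$, choose one corresponding list and put its last intensity map in $\mathcal G$. Given any list, let $\Phi'=(\tilde Z_L',g(\tilde Z_L'))$ be the chosen member of a ball containing its $\Phi$. Since $g$ is 1-Lipschitz,
$$r(g)\le\mathbb E\|\tilde Z_L-\tilde Z_L'\|+\mathbb E\|g(\tilde Z_L')-\Lambda(\tilde Z_L)\|=\mathbb E\|\Phi-\Phi'\|\le\frac{CdR}k.\qquad∎$$

### 3.3 Risk bound on a minimum distance estimator

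**Theorem 1.** *Let $\rho<1$ and $N=n/\log(2d)\ge16$. There is a forecaster such that, for every model of Section 2,*
$$\mathcal R_n\le C\,\frac{\log\log N}{\log N},$$
*where $C$ depends only on $\rho$, $p$ and $m$.*

**Remark 1.** At a fixed accuracy, choosing a candidate costs order $d\log d$ bits, and each date supplies $d$ conditionally independent counts. This explains the factor $\log d$. The proof gives no efficient way to construct or search $\mathcal G$.

*Proof.* Call $(s_{t-L},\dots,s_t)$ the *pattern* of a date $t\ge L+2$. We treat each pattern separately. Fix one, and let $r$ and $\Lambda$ be given by (7) for its kernels.

The function $h_g=\|g-\Lambda\|$ is 2-Lipschitz. By (3), at each date $t$ with this pattern,
$$\big|\mathbb E[h_g(Z_{t-1})\mid\mathcal F_{t-L-1}]-r(g)\big|\le\frac2k\|Z_{t-L-1}\|\qquad\text{for all }g\in\mathcal G.\tag{8}$$
The right side has expectation at most $2DR/k$.

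Let $T$ consist of the first $n_0=\lceil k^2\log(2|\mathcal G|^2)/D\rceil$ dates with this pattern. If there are fewer such dates, forecast zero at all of them.

We select a candidate by Yatracos's minimum distance method [Yat85]. For $g',g''\in\mathcal G$, let $\xi_t^{g',g''}$ be the vector of signs of $g'(Z_{t-1})-g''(Z_{t-1})$. Choose $\hat g\in\mathcal G$ to minimize
$$\Psi(g)=\max_{g',g''}\Big|\sum_{t\in T}\big\langle\xi_t^{g',g''},X_t-g(Z_{t-1})\big\rangle\Big|.$$
Write $H(g)=\sum_{t\in T}h_g(Z_{t-1})$, and let $g^*$ minimize $r$ on $\mathcal G$. Testing with the pair $(\hat g,g^*)$ gives
$$\sum_{t\in T}\|\hat g(Z_{t-1})-g^*(Z_{t-1})\|\le\Psi(\hat g)+\Psi(g^*)\le2\Psi(g^*)\le2H(g^*)+2\Psi(\Lambda).$$
Hence $H(\hat g)\le3H(g^*)+2\Psi(\Lambda)$.

Apply Lemma 1 to the sums defining $\Psi(\Lambda)$, and then to the functions $h_g/2$ on the dates $T-1$. Together with (8), this yields
$$\mathbb E\Psi(\Lambda)+\mathbb E\max_{g\in\mathcal G}|H(g)-n_0r(g)|\le\frac{Cn_0dR}k.$$
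By Lemma 3, it follows that $\mathbb Er(\hat g)\le3r(g^*)+CdR/k\le CdR/k$.

At dates $t>\max T+L$ with this pattern, forecast $\hat\lambda_t=\hat g(Z_{t-1})$. Then $\hat g$ is $\mathcal F_{t-L-1}$-measurable, so (8) gives $\mathbb E\|\hat\lambda_t-\lambda_t\|\le CdR/k$.

Forecast zero at all remaining dates. There are at most
$$L+1+m^{L+1}(n_0+L)\le k^{Ck}\log(2d)$$
of them. Therefore
$$\mathcal R_n\le\frac Ck+\frac{k^{Ck}}N.$$
For large $N$, take $k=\lfloor c\log N/\log\log N\rfloor$, with $c$ small enough that $k^{Ck}\le\sqrt N$. For bounded $N$, use the zero forecast and enlarge $C$. ∎

## 4 Lower Bounds

The models in this section have $p=0$ and $m=1$. They embed in the other classes by taking constant covariates and identical seasons. In each proof we draw the model at random and bound its average risk.

### 4.1 The rate under contraction

**Theorem 2.** *There is a universal $c>0$ with the following property. Let $0<\rho\le1$, $d\ge1/c$, $2\le n\le e^{cd}$ and $N=n/\log(2d)$. For every forecaster there is a model, with all intensities at most one, for which*
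$$\mathcal R_n\ge\frac{c\rho}{R\log(2+N)}.$$

**Remark 2.** For fixed $R$ and $0<\rho<1$, Theorem 1 is therefore optimal in this range up to the factor $\log\log N$. As $d\to\infty$ with $n\ge2$, the minimax risk tends to zero if and only if $n/\log d\to\infty$.

*Proof.* Put $q=\lfloor d/2\rfloor$, $k=\lceil\log_2(2N+2)\rceil$ and $q'=k\lfloor q/(100k)\rfloor$. For small $c$, the hypotheses give
$$q/200\le q'\le q/100,\qquad\log_2(q/8)\ge\log(2d).$$

*Construction.* We use $q$ data products, $q'$ address products and $q'$ target products. All other products have intensity zero, and $X_0=0$.

The *bit* of a product records whether its count is positive. Data and address products have constant intensity $\log2$. Their bits are therefore independent and fair from date 1 on.

Split the address products into groups of size $k$, and attach $k$ targets to each group. For each target $i$ and each word $a\in\{0,1\}^k$, draw a data product $j(i,a)$ uniformly and independently.

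In a given state, target $i$ *requests* $j(i,a)$, where $a$ is the word of bits of its address group. If no other target makes the same request, its intensity is $\rho/(3k)$ times the requested bit. Otherwise there is a *collision*, and its intensity is zero.

Changing a data bit changes at most one intensity. Changing an address bit changes at most $k$ requests, and each change of request affects at most three intensities. So the map is $\rho$-Lipschitz.

For $2\le t\le n$, let $Y_{i,t}$ be the bit requested by $i$ in state $X_{t-1}$, and let $O_{i,t}$ indicate a collision. Then $\mathbb P(O_{i,t}=1)\le1/100$. Let $\mathcal S$ denote all counts of the data and address products. We bound the conditional Shannon entropy $\mathsf H(Y\mid\mathcal S)$, in bits, in two ways.

*Lower bound on the entropy.* For each pair $(i,a)$, collect into a string the bits $Y_{i,t}$ requested under the word $a$. Given $\mathcal S$, these strings are independent.

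Fix the address words, and consider a string of length $v\ge1$. Two independent choices of $j(i,a)$ give the same string with probability at most $2^{-v}+1/q$, on average over the data bits. Entropy is at least minus the logarithm of this coincidence probability. By Jensen's inequality, the conditional entropy of the string is at least $-\log_2(2^{-v}+1/q)$. This is at least $v/2$ when $2^v\le q/4$.

The string containing a given entry $(i,t)$ has on average at most $n2^{-k}\le\frac12\log_2(q/8)$ other entries. By Markov's inequality, it satisfies $2^v\le q/4$ with probability at least $1/2$. Therefore
$$\mathsf H(Y\mid\mathcal S)\ge(n-1)q'/4.$$

*Upper bound on the entropy.* Guess $Y_{i,t}$ by $\mathbf 1\{\hat\lambda_{i,t}>\rho/(6k)\}$, and let $\delta$ be the error probability averaged over $i$ and $t$. The chain rule gives
$$\mathsf H(Y\mid\mathcal S)\le\sum_{i,t}\big(\mathsf H(Y_{i,t}\mid\mathcal S,Y_{<t},O_{<t})+\mathsf H(O_{i,t})\big).$$
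The target counts before date $t$ are generated from $(Y_{<t},O_{<t})$ and independent noise. Adding them to the conditioning changes nothing, and makes the guess measurable. Let $H_2$ be the binary entropy function. Fano's inequality and concavity now give
$$1/4\le H_2(\delta)+H_2(1/100).$$
Since $H_2(1/50)+H_2(1/100)<1/4$, we have $\delta\ge1/50$.

So the expected fraction of entries with a wrong guess and no collision is at least $1/100$. Each such entry costs at least $\rho/(6k)$. The result follows because $q'$ is of order $d$ and $k\le C\log(2+N)$. ∎

### 4.2 Necessity of the contraction condition

**Theorem 3.** *Let $R\ge1$.*

*(i) If $\rho=1$ and $1\le n\le d/4$, every forecaster has $\mathcal R_n\ge1/2$ on some model.*

*(ii) For each $\rho>1$ there is $c=c(\rho)>0$ such that, if $d\ge1/c$ and $1\le n\le e^{cd}$, every forecaster has $\mathcal R_n\ge c$ on some model whose intensities are all at most $R$.*

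*Proof.* Both parts use one construction, in which demand moves through a sequence of sets of products.

Take sets $A_{t,b}\subset\{1,\dots,d\}$ of a common size $q$, for $0\le t\le n$ and $b\in\{0,1\}$. Take nonnegative $(\rho/q)$-Lipschitz functions $\psi_{t,b}$ on $[0,\infty)^d$ with two properties:

- At each point, at most one of the functions is positive.
- At a point supported in $A_{t,b}$, all functions other than $\psi_{t,b}$ vanish.

Draw independent fair bits $\beta_1,\dots,\beta_n$, and set
$$\Lambda(x)=\sum_{t=0}^{n-1}\big(\psi_{t,0}(x)+\psi_{t,1}(x)\big)\mathbf 1_{A_{t+1,\beta_{t+1}}}.$$
This map is $\rho$-Lipschitz. The bound between $x$ and $x'$ is immediate unless different functions are positive at these two points. In that case, by connectedness, all the functions vanish somewhere on the segment $[x,x']$, and we use the triangle inequality through that point.

Start from a state supported in $A_{0,0}$. By induction, $\lambda_t=v_t\mathbf 1_{A_{t,\beta_t}}$, where $v_t=(\psi_{t-1,0}+\psi_{t-1,1})(X_{t-1})$. Moreover $\beta_t$ is independent of $\mathcal F_{t-1}$. Hence
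$$\mathbb E\|\hat\lambda_t-\lambda_t\|\ge|A_{t,0}\setminus A_{t,1}|\;\mathbb Ev_t.\tag{9}$$

(i) Put $S=dR$, and use $2n+2\le d$ distinct singletons. To the set $\{j\}$ attach
$$\psi(x)=\min\Big\{S,\Big(x_j-\sum_{i\ne j}x_i\Big)_+\Big\}.$$
Both properties hold, and so does (1). Start with $\lceil S\rceil$ sales on $A_{0,0}$. Then $v_1=S$, and $v_{t+1}$ is the minimum of $S$ and a Poisson variable of mean $v_t$. Thus
$$\mathbb E(S-v_{t+1})^2\le\mathbb E(S-v_t)^2+S.$$
It follows that $\mathbb Ev_t\ge S-\sqrt{tS}\ge S/2$. Apply (9).

(ii) Choose $\eta\in(0,1/4)$ with $(1-3\eta)^{-1}\le\rho$. Put $B=\lceil2/\eta^2\rceil$ and $q=\lfloor d/B\rfloor$. For small $c$ we have $q\ge d/(2B)$ and $2n+2\le e^{\eta^4q/4}$.

Form a random set by choosing one product in each of $q$ disjoint blocks of size $B$. By Hoeffding's inequality, two independent such sets share more than $\eta^2q$ products with probability at most $e^{-\eta^4q/2}$. A union bound gives $2n+2$ sets whose pairwise intersections have size at most $\eta^2q$.

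Write $\bar x_i=\min(x_i,R/\eta)$. To each set $A$ attach
$$T_A(x)=\frac1{qR}\Big(\sum_{i\in A}\bar x_i-\sum_{i\notin A}\bar x_i\Big),\qquad\psi_A=R\min\Big\{1,\frac{(T_A-\eta)_+}{1-3\eta}\Big\}.$$
Each $\psi_A$ is $(\rho/q)$-Lipschitz. For $A'\ne A$,
$$T_A(x)+T_{A'}(x)\le\frac2{qR}\sum_{i\in A\cap A'}\bar x_i\le2\eta.$$
Also $T_{A'}(x)\le\eta$ when $x$ is supported in $A$. So both properties hold.

Start from $\lceil R\rceil\mathbf 1_{A_{0,0}}$, so that $v_1=R$. A Poisson variable $Y$ of mean $R$ satisfies
$$\mathbb E(Y-R/\eta)_+\le\frac{\eta\,\mathbb EY^2}{4R}\le\eta R.$$
Given $\lambda_t=R\mathbf 1_A$, the variable $T_A(X_t)$ is thus an average of $q$ independent variables in $[0,1/\eta]$ with mean at least $1-\eta$. By Hoeffding's inequality, $T_A(X_t)\ge1-2\eta$ except with probability $e^{-2\eta^4q}$. On that event $v_{t+1}=R$.

Hence $\mathbb P(v_t=R)\ge1/2$ for all $t\le n$. By (9), the average risk is at least $q/(4d)\ge1/(8B)$. ∎

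## 5 Forecasting at the Boundary $\rho=1$

The model in Theorem 3(i) puts the whole market on one product at a time. We now bound each intensity by $R$. When $R$ is large, a short history then suffices again.

We define a measure of the spread of a window of states, which a 1-Lipschitz map cannot increase. Along a trajectory, its average decrease per step is small. A small decrease forces the map to be nearly additive on the window.

### 5.1 An additive approximation

Fix $k\ge1$. Let $b,b'$ be uniform on $\{1,\dots,k\}$, and let $U$ be uniform on $[0,1]$. Let $w_1,\dots,w_k$ have density $\chi(w)=4k\sin^2(2\pi kw)$ on $[0,1/(2k)]$. Take all these variables independent, and define weights
$$W_a=w_a+U\mathbf 1\{a=b\}+(1-U)\mathbf 1\{a=b'\}.$$
For a list $\mathbf x=(x_1,\dots,x_k)$ of points of $[0,1]^d$, put
$$V(\mathbf x)=\mathbb E\min_{z\in[0,1]^d}\sum_aW_a\|z-x_a\|.$$
Since $\mathbb EW_a\le2/k$,
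$$0\le V\le2d,\qquad|V(\mathbf x)-V(\mathbf x')|\le\frac2k\sum_a\|x_a-x_a'\|.\tag{10}$$

Let $\operatorname{sg}(v)$ equal $1$ for $v\ge0$ and $-1$ otherwise. Consider a grid $\Gamma=\{0,\delta,\dots,J\delta\}\subset[0,1]$. For $c=(j,l)$ with $1\le j\le d$ and $1\le l\le J$, define the feature $u_c(x)=\operatorname{sg}(x_j-l\delta)$. Let $u(x)\in\{-1,1\}^{dJ+1}$ collect these features and the constant $1$.

The proof below smooths a Lipschitz map and differentiates it, in the spirit of Bourgain's discretization argument [Bou87].

**Lemma 4.** *Let $\Lambda:\Gamma^d\to[0,1]^d$ be 1-Lipschitz. Let $x_1,\dots,x_k\in\Gamma^d$ and $y_a=\Lambda(x_a)$. Then $\Delta=V(\mathbf x)-V(\mathbf y)\ge0$. For each $\kappa\in(0,1]$ there is a matrix $B$ such that*
$$\sum_{i,c}|B_{ic}|\le\frac{2d}\kappa,\qquad\frac1k\sum_a\|y_a-Bu(x_a)\|\le\kappa d+18\sqrt{\frac{kd\Delta}\kappa}.$$

*Proof.* **Step 1: weighted medians.** For scalars $\zeta,v_1,\dots,v_k\in[0,1]$, put $S(r)=\sum_aW_a\operatorname{sg}(v_a-r)$. Then
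$$\sum_aW_a|\zeta-v_a|=\frac12\int_0^1\Big(\sum_aW_a-\operatorname{sg}(\zeta-r)S(r)\Big)dr.$$
As $S$ is nonincreasing, the minimum is attained at $\zeta=\int_0^1\mathbf 1\{S(r)\ge0\}\,dr$. At any $\zeta$, the excess over the minimum is
$$\int_0^1|S(r)|\,\mathbf 1\{\operatorname{sg}(\zeta-r)\ne\operatorname{sg}S(r)\}\,dr.\tag{11}$$
In particular, the minimum defining $V(\mathbf x)$ is attained at the random point $z\in\Gamma^d$ given by
$$z_j=\delta\sum_l\mathbf 1\{S_{(j,l)}\ge0\},\qquad S_c=\sum_aW_au_c(x_a).$$

Index the output levels by $o=(i,r)\in\{1,\dots,d\}\times[0,1]$. Write $\int do$ for $\sum_i\int_0^1dr$, a measure of total mass $d$. Put
$$f_o(x)=\operatorname{sg}(\Lambda_i(x)-r),\qquad\sigma_o=(f_o(x_a))_{a\le k},$$
$$e_o=\mathbb E\big[\,|\langle W,\sigma_o\rangle|\,\mathbf 1\{f_o(z)\ne\operatorname{sg}\langle W,\sigma_o\rangle\}\big].$$
By (11) and the Lipschitz property,
$$0\le\int e_o\,do=\mathbb E\sum_aW_a\|\Lambda(z)-y_a\|-V(\mathbf y)\le\Delta.\tag{12}$$

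Let $E_o$ be the event $\sigma_o(b)\ne\sigma_o(b')$. If the minority sign of $\sigma_o$ has frequency $\alpha$, then $\mathbb P(E_o)=2\alpha(1-\alpha)\ge\alpha$. So when $\mathbb P(E_o)<\kappa$, a constant sign approximates $\sigma_o$ with mean absolute error at most $2\kappa$. Steps 2 and 3 concern the other levels, which form the set $\mathcal O=\{o:\mathbb P(E_o)\ge\kappa\}$.

**Step 2: recovering $\sigma_o$.** Given $w$ and $E_o$, the variable $\langle W,\sigma_o\rangle$ is uniform on an interval of length two centered at $\langle w,\sigma_o\rangle\in[-1/2,1/2]$. Its sign therefore has conditional mean $\langle w,\sigma_o\rangle$. The conditional integral of its absolute value over an event of conditional probability $\beta$ is at least $\beta^2/2$.

Apply these two facts to the event in the definition of $e_o$. The function
$$G_o(w)=\mathbb E[f_o(z)\mid w,E_o]-\langle w,\sigma_o\rangle$$
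is bounded in absolute value by twice the conditional probability of that event. Thus $\mathbb EG_o^2\le8e_o/\kappa$.

The scores $\xi_a=-\chi'(w_a)/\chi(w_a)$ are independent and centered, with variance $16\pi^2k^2$. Since $\chi$ vanishes at both endpoints, every Lipschitz function $G$ satisfies
$$\mathbb E[\xi_aG(w)]=\mathbb E[\partial_aG(w)].\tag{13}$$
Set $\tilde\sigma_o(a)=\mathbb E[\xi_af_o(z)\mid E_o]$. By (13) for the linear function $\langle w,\sigma_o\rangle$, we have $\tilde\sigma_o(a)-\sigma_o(a)=\mathbb E[\xi_aG_o]$. The Cauchy–Schwarz and Bessel inequalities give
$$\frac1k\sum_a|\tilde\sigma_o(a)-\sigma_o(a)|\le\sqrt{16\pi^2k\,\mathbb EG_o^2}\le36\sqrt{\frac{ke_o}\kappa}.\tag{14}$$

**Step 3: expressing $\tilde\sigma_o$ through the features.** Let $0<\eta<1/2$. Then $\mathbb P(|S_c|<\eta)\le\eta$ for every $c$. Indeed, if $u_c(x_b)\ne u_c(x_{b'})$, then $S_c$ has conditional density at most $1/2$. Otherwise $|S_c|\ge1/2$.

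Given the weights, replace the indicators $\mathbf 1\{S_c\ge0\}$ in $z$ by independent Bernoulli variables with means
$$\mu_c=\min\{1,(1+S_c/\eta)_+/2\}.$$
This gives a point $z^\eta\in\Gamma^d$ with $\mathbb P(z^\eta\ne z)\le dJ\eta$. By Cauchy–Schwarz, we may fix $\eta$ so small that
$$\big|\mathbb E[\xi_af_o(z^\eta)\mid E_o]-\tilde\sigma_o(a)\big|\le\kappa\qquad\text{for all }a\text{ and }o\in\mathcal O.\tag{15}$$

The mean of $f_o(z^\eta)$ over the Bernoulli variables is a multilinear polynomial $P_o(\mu)$. Changing one of these variables moves $z^\eta$ by $\delta$, and
$$\int|f_o(x)-f_o(x')|\,do=2\|\Lambda(x)-\Lambda(x')\|.$$
Hence $\int|\partial_cP_o(\mu)|\,do\le2\delta$ for every $c$ and $\mu$.

Apply (13) with $b,b',U$ fixed. The chain rule gives
$$\mathbb E[\xi_af_o(z^\eta)\mid E_o]=\sum_c\gamma_{o,c}\,u_c(x_a),\qquad\gamma_{o,c}=\frac1{2\eta}\mathbb E\big[\partial_cP_o(\mu)\,\mathbf 1\{|S_c|<\eta\}\mid E_o\big].$$
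The coefficients do not depend on $a$, and
$$\sum_c\int_{\mathcal O}|\gamma_{o,c}|\,do\le dJ\cdot\frac{2\delta\,\eta}{2\eta\kappa}\le\frac d\kappa.$$

**Step 4: integrating the levels.** We have
$$\Lambda_i(x_a)=\frac12+\frac12\int_0^1\sigma_{(i,r)}(a)\,dr.$$
Replace $\sigma_o(a)$ by $\sum_c\gamma_{o,c}u_c(x_a)$ on $\mathcal O$, and by the majority sign of $\sigma_o$ elsewhere. This defines $B$, with $\sum_{i,c}|B_{ic}|\le d+d/(2\kappa)$. By (14) and (15), the mean error is at most
$$\kappa d+18\sqrt{k/\kappa}\int\sqrt{e_o}\,do.$$
Conclude by Cauchy–Schwarz and (12). ∎

### 5.2 Risk bound on an additive autoregression

**Theorem 4.** *Let $p=0$, $m=1$ and $J=\lfloor\min(n,\sqrt R)\rfloor$. There is a forecaster, using a number of operations polynomial in $n$ and $d$, such that for every initial state and every 1-Lipschitz map $\Lambda:\mathbb N^d\to[0,R]^d$,*
$$\mathcal R_n\le C\Big(\frac{\log(2dJ)}J\Big)^{1/9}.$$
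*The constant $C$ is universal.*

**Remark 3.** The bound tends to zero when $n/\log(2d)$ and $R/\log^2(2d)$ both tend to infinity. Theorem 3(ii) holds for every $R$ and respects the same bound on the intensities. At these volumes, the required history therefore jumps from logarithmic to exponential when the fixed constant $\rho$ exceeds one.

*Proof.* Round each count down to the grid $\{0,1,\dots,J\}\cdot\lfloor R/J\rfloor$. Because $R\ge J^2$, the top grid point is within $R/J$ of $R$. So the rounding error on $X_{i,t}$ is at most $R/J+|X_{i,t}-\lambda_{i,t}|$. The second term has mean at most $\sqrt R\le R/J$.

From now on, measure counts and intensities in units of $R$. The rounded states $x_t$ lie in $\Gamma^d$, where $\delta=\lfloor R/J\rfloor/R$. For $t\ge1$ we have $\mathbb E\|x_t-X_t\|\le2d/J$, and so
$$\mathbb E\|x_t-\lambda_t\|\le\frac{3d}J,\qquad\mathbb E\|x_{t+1}-\Lambda(x_t)\|\le\frac{5d}J.\tag{16}$$
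For the analysis, continue the chain beyond date $n$. Put $\mathbf x^t=(x_{t+1},\dots,x_{t+k})$ and $\Delta_t=V(\mathbf x^t)-V(\Lambda\mathbf x^t)$, where $\Lambda$ acts on each entry. By (10) and (16),
$$\mathbb E\Delta_t\le\mathbb EV(\mathbf x^t)-\mathbb EV(\mathbf x^{t+1})+10d/J.$$
Telescoping gives
$$\frac1n\sum_{t=0}^{n-1}\mathbb E\Delta_t\le\frac{12d}J.\tag{17}$$

Set $\ell=\log(2dJ+2)$ and $\kappa=(\ell/J)^{1/9}$. If $\kappa>1$, the zero forecast suffices. Otherwise take $k=\lceil\kappa^3J\rceil\le2\kappa^3J$.

We use the exponentiated gradient algorithm [KW97]. For arbitrary responses and features in $[-1,1]^{dJ+1}$, its total absolute loss over $k$ rounds exceeds that of any linear predictor of $\ell^1$ norm at most $A$ by at most $A\sqrt{2k\ell}$. This is [CL06, Theorem 2.2] applied to the linearized loss.

At each date $t<n$, start one copy of the algorithm for each product, with $A=\kappa^{-2}$. These copies predict $x_{t+a+1}$ from $u(x_{t+a})$ for $a=1,\dots,k$. Clip their predictions to $[0,1]$.

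Compare them with the matrix that Lemma 4 gives for $\mathbf x^t$. At most $2\kappa d$ of its rows have norm above $A$, and on each such row the algorithm loses at most one per round. So the loss per round, summed over products, is at most
$$\frac1k\sum_a\|x_{t+a+1}-\Lambda(x_{t+a})\|+3\kappa d+18\sqrt{\frac{kd\Delta_t}\kappa}+\frac d{\kappa^2}\sqrt{\frac{2\ell}k}.$$
We have $k/J\le2\kappa^3$ and $\ell/k\le\kappa^6$. By (16), (17) and Jensen's inequality, the expectation of this bound, averaged over $t$, is at most $C\kappa d$.

Every date from $k+1$ to $n$ receives predictions from $k$ starting dates. Output their average, and output zero at the first $k$ dates. Convexity and (16) give
$$\mathcal R_n\le\frac kn+\frac3J+C\kappa\le C\kappa.\qquad∎$$

## 6 Conclusion

For conditionally independent Poisson sales with bounded total intensity, $\ell^1$ contraction limits the amount that has to be learned as well as the dependence over time. A history of order $\log d$ gives any fixed average accuracy, whatever the form of the competition. This fails for every Lipschitz constant $\rho\ge1$. The rate in $n$ is necessarily slow, so structured models remain useful when high accuracy is required.

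Three questions remain open here. We do not know whether Theorem 1 can be attained in polynomial time. A factor $\log\log N$ separates Theorems 1 and 2. Finally, we have not settled the case $\rho=1$ when every intensity is bounded by a fixed constant.

## 7 Appendix

### 7.1 Moment and digit bounds for one transition

**Lemma 5.** *Let $K$ be admissible, let $z$ be a state, and let $Z=F(z,U)$.*

*(i) For every 1-Lipschitz $\varphi$ and every $|a|\le1$,*
$$\log\mathbb Ee^{a(\varphi(Z)-\mathbb E\varphi(Z))}\le2a^2DR^2.$$

*(ii) If $U_i^b$ is $U_i$ with its $b$-th binary digit flipped, then*
$$\sum_{i=1}^D\mathbb E|Q_i(z,U_i)-Q_i(z,U_i^b)|\le8DR\,2^{-b/2}.$$

*Proof.* (i) Reveal the independent coordinates of $Z$ one at a time. Each martingale increment is, conditionally, a centered 1-Lipschitz function $\psi$ of one coordinate $Y$. Let $Y'$ be an independent copy of $Y$. Jensen's inequality and symmetry give
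$$\mathbb Ee^{a\psi(Y)}\le\mathbb E\cosh\big(a(\psi(Y)-\psi(Y'))\big)\le\mathbb E\cosh\big(a(Y-Y')\big).$$
For a Poisson coordinate of mean $\lambda$, the last term equals $e^{2\lambda(\cosh a-1)}\le e^{2\lambda a^2}$. For a covariate, it is at most $e^{a^2R^2/2}$. Multiply these bounds and use (1).

(ii) Let $Y=Q_i(z,U_i)$ have mean $\mu$ and standard deviation $\varsigma_i$, and put $Y^b=Q_i(z,U_i^b)$. The event $Y>r$ is the event $U_i>\mathbb P(Y\le r)$. The flip preserves the law of $U_i$ and moves it by $2^{-b}$. Therefore
$$\mathbb P\big(\mathbf 1\{Y>r\}\ne\mathbf 1\{Y^b>r\}\big)\le2\min\{2^{-b},\mathbb P(Y>r),\mathbb P(Y\le r)\}\le2\min\Big\{2^{-b},\frac{\varsigma_i^2}{(r-\mu)^2}\Big\}.$$
Integrating over $r\in\mathbb R$ gives $\mathbb E|Y-Y^b|\le8\varsigma_i2^{-b/2}$. Finally, by (1) and Cauchy–Schwarz,
$$\sum_i\varsigma_i\le\sum_{i\le d}\sqrt{\Lambda_i(z)}+pdR\le d\sqrt R+pdR\le DR.\qquad∎$$
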